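# The Least Refereeing a Stamp Needs and the Value of False Alarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automated screen can save referee time, but authors who hold the screen can pay to change its verdict. This paper finds, in closed form, the least expert review that supports a journal stamp of given market value, over all screens and all review rules. The setting extends Fourie (2026): quality is binary, experts make no mistakes, the journal commits to its rule, and an author can change the screen's mark at a fixed cost. If the share $\pi$ of good papers is at most $4/5$, a perfectly accurate screen is optimal for every target. Above $4/5$, a screen that deliberately flags some good papers can be strictly better. It can divide the required review by at most $\pi/[4(1-\pi)]$. That factor is attained, at suitable targets and costs, when authors know only what the screen tells them. The advantage vanishes if authors already know their quality. A second sharp threshold, $7/9$, determines when a perfect screen can always reproduce the certification rates of any other screen with no more review.

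**Keywords:** certification; peer review; costly verification; gaming; test design

## 1 Introduction

A screening tool that authors can run has two audiences. It tells the editor which papers deserve attention, and it tells authors whether they have anything to hide. A more accurate tool does more of both. Whether it saves expert time depends on which effect is stronger.

Fourie (2026) supplies a model in which to ask the question. A journal can referee only some submissions, and its stamp is worth the difference in expected quality between stamped and unstamped papers. He compares two rules for the unread papers: reject them, or let a screen decide. Both rules assign referees at random. When authors can repair a failing mark cheaply enough, the second rule can end up passing everything.

This paper asks how far those rules can be improved. The journal may use any screen, direct its referees by the screen's marks, ask authors questions and randomise its decisions. Given all this freedom, how many papers must experts still read for the stamp to reach a given value?

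An example shows what is at stake. Suppose 95 papers in 100 are good, authors know only what the screen reports, and display of the stamp is free. The journal wants an error-free stamp, which is worth one, and changing a mark costs one quarter. Even with a perfect screen, the better of Fourie's rules needs 75 reviews per 100 papers. The best possible rule for that screen needs 71.25. The author of a bad paper knows that it is bad, so only heavy checking of the passing papers stops her from joining them.

Now make the screen worse. Let it flag the five bad papers together with fifteen good ones. The journal reviews those twenty and stamps the rest unread. A flagged author has one chance in four of being rejected, so she gains nothing by paying one quarter to remove the flag. Twenty reviews deliver an error-free stamp. The lower bound proved here shows that no screen and no rule can do it with fewer.

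The main result gives this minimum for every share of good work, every positive repair cost and every target value. The lower bound allows arbitrary private information among authors and any amount of gaming in equilibrium. The designs that attain it use at most three marks and induce no gaming.

The formula has a threshold at four fifths. Up to that share of good work, a perfect screen is always optimal, which gives an exact ceiling on the value of a stamp. Above it, false alarms can help, provided authors do not already know their quality. The largest possible saving is a factor $\pi/[4(1-\pi)]$. A further result covers journals that care about something other than the stamp's value. There the corresponding threshold is seven ninths.

These results connect to three lines of work. The first studies peer review when writing is cheap. The model and the measure of value are Fourie's, and with behaviour held fixed his screened stamp becomes more valuable as the screen improves. Achim (2026) optimises review depth when privately informed researchers signal through the scope of their work, and finds that better preliminary screening helps. Bichler and Gopal (2026) study certification with an automated screen that raises no false alarms. Here the screen's errors are chosen along with the rule.

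The second studies verification without transfers (Ben-Porath, Dekel and Lipman, 2014; Erlanson and Kleiner, 2024). The perfect-screen benchmark below is the incentive constraint of that literature with a cost of lying added. Khalfan (2023) lets inspection reveal more than the agent knows, as expert review does here. The closest design question is that of Chen, Hu and Yang (2022), who choose the agent's information and show that, with one agent, full information is optimal for the principal. In their model lies are free and a check reveals the agent's signal. With costly repair and checks that reveal quality, full information can fail to be optimal, and the results below say exactly when.

The third studies gaming (Frankel and Kartik, 2019; Ball, 2025). That noise or opacity can discourage it is known from Ederer, Holden and Meyer (2018), Braverman and Garg (2020), and Perez-Richet and Skreta (2022). From the last two I take the idea of limiting the reward for a better mark to the cost of faking it. Diluting a signal until its recipient is just willing to comply is the device of Kamenica and Gentzkow (2011). Estornell, Das and Vorobeychik (2021) and Ebrahimi and Franceschetti (2026) add audits to strategic classification, without designing what applicants learn about themselves. What is new here, to my knowledge, is the exact lower bound over screens and rules jointly, and the two thresholds.

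Section 2 describes the model and Section 3 solves the perfect-screen benchmark. Section 4 states the minimum, Section 5 builds the screens with false alarms, and Section 6 considers other objectives. Section 7 concludes. Proofs are in Appendix A. Appendix B treats uneven repair costs, imperfect detection and partly informed authors.

## 2 The model

A unit mass of papers has qualities $q\in\{0,1\}$. Write
$$
\pi=\Pr(q=1)\in(0,1),\qquad b=1-\pi,\qquad w=\pi/b .
$$

A *screen* gives each paper a mark from an arbitrary measurable set. The author sees the mark and may also have a private signal. The joint distribution of quality, mark and signal is unrestricted. The screen is *perfect* if the mark equals $q$.

An author may withhold her paper or submit it with a costless message. Before submitting she may *repair* it, paying $\kappa>0$ to replace its mark by any other. Repair leaves quality unchanged. The journal sees only the final mark and the message.

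The journal commits to a *rule*. For each mark and message, the rule gives a probability of expert review, which reveals $q$. It also gives the probability of a stamp after no review and after each verdict. Withholding the stamp is the only sanction. Let $p$ be the mass of papers reviewed.

The market sees only whether a paper displays the stamp, and pays its expected quality. Display costs an exogenous fee $f\in[0,1)$. Let $x_H$ and $x_L$ be the shares of good and bad papers stamped, and let $m=\pi x_H+bx_L$. The *premium* is
$$
\Pi=\frac{\pi x_H}{m}-\frac{\pi(1-x_H)}{1-m}
=\frac{\pi b\,(x_H-x_L)}{m(1-m)}. \tag{1}
$$
An author maximises her chance of a stamp times $\Pi-f$, less any repair cost. In an *equilibrium*, almost every author does so, $0<m<1$, and the premium (1) exceeds $f$. The last condition restricts attention to stamps worth displaying.

Fourie's two rules belong to this class. *Strict verification* reviews at random and rejects the rest. *Scalable evaluation* reviews at random and stamps an unread paper if its mark passes. His authors can only turn a failing mark into a passing one. Allowing the reverse change, as I do, alters nothing under either of his rules.

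## 3 What a valuable stamp requires

Let $\bar\pi=\max\{\pi,b\}$. Random review gives a premium of $b/(1-\pi p)$ if all unread papers are rejected, and $\pi/(1-bp)$ if they are all stamped. Any positive amount of review therefore yields more than $\bar\pi$. The targets of interest satisfy
$$
\max\{\bar\pi,f\}<v\le 1,
$$
which I assume throughout. For such a target define
$$
d=\frac{v-\bar\pi}{v(1-\bar\pi)}\in(0,1],\qquad c=\frac{\kappa}{v-f}. \tag{2}
$$
The number $c$ is the repair cost measured in chances of a stamp. The first lemma shows that $d$ is the separation between good and bad papers that the target requires.

**Lemma 1 (Required separation).** *If $\Pi\ge v$, then $x_H-x_L\ge d$. If also $\pi\ge1/2$, then*
$$
1-x_L\ \ge\ d+w^2(1-x_H). \tag{3}
$$
*The premium equals $v$ at $(x_H,x_L)=(d,0)$ when $\pi\le1/2$, and at $(x_H,x_L)=(1,1-d)$ when $\pi\ge1/2$.*

Inequality (3) says that rejecting good papers is expensive when good work is common. They quickly crowd the small unstamped pool and raise its price.

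**Lemma 2 (A perfect screen).**

*(i) With a perfect screen, any rates $(x_H,x_L)$ whose premium $\Pi$ exceeds $f$ arise in an equilibrium with no repair and*
$$
p=\pi\max\Big\{0,\ x_H-x_L-\frac{\kappa}{\Pi-f}\Big\}.
$$

*(ii) If every author knows her paper's quality, as she does under a perfect screen, then every equilibrium of every rule satisfies*
$$
p\ \ge\ \pi\Big(x_H-x_L-\frac{\kappa}{\Pi-f}\Big). \tag{4}
$$

By the two lemmas, the least review with which a perfect screen supports a premium of at least $v$ is
$$
p^0(v)=\pi\max\{0,d-c\}.
$$
The repair cost provides separation $c$ at no cost in referee time. Each further unit requires checks on the passing papers, whose mass is $\pi$. In equilibrium these checks find nothing. Their only function is to deter.

## 4 The least expert review

Let $p^*(v)$ be the infimum of $p$ over all screens, private signals, rules and equilibria with $\Pi\ge v$. If $d\le c$, it is zero. For $c<d$, put
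$$
z=\min\{2c,1\},\qquad
\gamma=\frac{z^2}{c(z-c)}=
\begin{cases}4,& c\le 1/2,\\[2pt] \dfrac1{c(1-c)},& c>1/2.\end{cases}
$$
When $w>\gamma$ we have $b<1/5$, and hence $z<c/(2b)$. In that case define, for $y\in[c,1]$,
$$
Q(y)=
\begin{cases}
\gamma b\,(y-c), & y\le z,\\[2pt]
b\,y^2/c, & z\le y\le c/(2b),\\[2pt]
y-c/(4b), & y\ge c/(2b).
\end{cases} \tag{5}
$$

**Proposition 1 (The minimum).** *Suppose $c<d$. Then*
$$
p^*(v)=
\begin{cases}
\pi(d-c), & w\le\gamma,\\[2pt]
\min\{\pi(d-c),\,Q(d)\}, & w>\gamma.
\end{cases} \tag{6}
$$
*A perfect screen attains $\pi(d-c)$ whatever authors know. A screen with at most three marks attains $Q(d)$ when authors have no private signal.*

Only two kinds of design matter, then: the perfect screen and the screen with false alarms described in Section 5. Finer scores, self-reports and tolerated gaming cannot improve on the better of the two.

**Corollary 1 (Four fifths).** *Whenever $c<d$,*
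$$
p^*(v)\ \ge\ \min\{\pi,\,4(1-\pi)\}\,(d-c). \tag{7}
$$
*If $\pi\le4/5$, a perfect screen is optimal for every $\kappa$, $f$ and $v$. If $\pi>4/5$, $f=0$ and $\kappa\le1/2$, then (7) holds with equality at $v=\pi+2b\kappa$, where*
$$
\frac{p^0(v)}{p^*(v)}=\frac{\pi}{4(1-\pi)}>1 .
$$

The constant four has a simple source. Take a flagged pool in which a share $s$ of papers is bad. Its authors tolerate a review rate of $c/s$ before they pay to leave. Per bad paper, this uses $c/s^2$ reviews and raises the rejection rate from the free level $c$ to $c/s$. Each extra rejection therefore costs $1/[s(1-s)]$ reviews, which is smallest, at four, when half the pool is bad. A unit of separation costs $4b$ by this route and $\pi$ with a perfect screen. The work in the proof lies in showing that no other route is cheaper.

Inverting the formula gives the most a stamp can be worth.

**Corollary 2 (The ceiling).** *Let $f=0$ and $\pi\le4/5$, and let experts review at most a mass $p\in(0,1)$. The largest equilibrium premium over all screens and rules is*
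$$
V=
\begin{cases}
\min\Big\{1,\ \dfrac{1-\pi+\pi\kappa}{1-p}\Big\}, & \pi\le1/2,\\[10pt]
\min\Big\{1,\ \dfrac{\pi+(1-\pi)\kappa}{1-(1-\pi)p/\pi}\Big\}, & 1/2\le\pi\le4/5.
\end{cases}
$$

In Fourie's running example, experts read one paper in four and his two rules tie at a premium of $0.657$ when $\pi=0.410$. With $\kappa=0.1$, the ceiling at that share is $0.841$. No improvement in the tool or the rule can take the premium higher.

As $\kappa\to0$, the ceiling tends to the better of the two random-review premiums in Section 3, with $p$ replaced by $\min\{1,p/\pi\}$. In that limit the best screen is worth exactly as much as multiplying referee capacity by $1/\pi$.

## 5 False alarms in equilibrium

Suppose $c<d$ and $w>\gamma$. Choose three numbers according to the branch of (5) that contains $d$.

| Range of $d$ | Share of bad papers flagged, $\sigma$ | Extra review rate, $\delta$ | Base review rate, $A$ |
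|---|---|---|---|
| $d\le z$ | $(d-c)/(z-c)$ | $z$ | $0$ |
| $z\le d\le c/(2b)$ | $1$ | $d$ | $0$ |
| $d\ge c/(2b)$ | $1$ | $c/(2b)$ | $d-c/(2b)$ |

The screen gives the mark *flag* to a share $\sigma$ of bad papers and *fail* to the other bad papers. It also flags a mass $\sigma b(\delta/c-1)$ of good papers, chosen at random, and gives the other good papers *pass*. When $\sigma=1$ the mark *fail* is omitted.

The journal reviews passing papers with probability $A$ and flagged papers with probability $A+\delta$. It stamps both kinds unless a review finds them bad. It never reviews a failing paper, and stamps it with probability $1-c$.

**Proposition 2 (Attainment without gaming).** *Suppose $c<d$, $w>\gamma$ and authors have no private signal. This design has an equilibrium. In every equilibrium almost all authors submit without repair, and*
$$
x_H=1,\qquad x_L=1-d,\qquad \Pi=v,\qquad p=Q(d).
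$$

No good paper loses its stamp to a false alarm. The false alarms serve only to make a flag weak enough news that its recipient accepts review. On the middle branch, separation is $d=\sqrt{pc/b}$, so referee time and the repair cost reinforce each other. With a perfect screen they merely add, as $d=c+p/\pi$. On the last branch, the screen flags exactly half of all papers.

The next table gives the review needed for an error-free stamp, with $v=1$, $f=0$ and $\kappa=1/4$. The values are illustrative.

| $\pi$ | Scalable evaluation, perfect screen | Best rule, perfect screen | Best rule, best screen |
|---|---|---|---|
| 0.60 | 0.75 | 0.45 | 0.45 |
| 0.80 | 0.75 | 0.60 | 0.60 |
| 0.90 | 0.75 | 0.675 | 0.40 |
| 0.95 | 0.75 | 0.7125 | 0.20 |
| 0.99 | 0.75 | 0.7425 | 0.04 |

As bad papers become rare, a perfect screen needs more review, because there are more passing papers to police. The review needed by the best screen falls towards zero.

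The noise must be in what authors see. A journal that privately adds noise to a perfect public tool is only using a random rule, and Lemma 2(ii) still applies.

## 6 Objectives other than the premium

A journal might care about the purity of its stamped pool, its revenue or its number of mistakes. Each of these is determined by $(x_H,x_L)$. A perfect screen is adequate for all of them if it can reproduce any equilibrium rates with no more review. By Lemma 2, that is so exactly when (4) holds for every screen.

**Proposition 3 (Seven ninths).**

*(i) If $\pi\le7/9$, inequality (4) holds in every equilibrium, for every screen, private signal and rule. A perfect screen therefore reproduces the same rates with no more review and no repair.*

*(ii) If $\pi>7/9$, $f=0$ and $\kappa\le b/(1+2b)$, inequality (4) fails in an equilibrium with a two-mark screen and no private signals.*

The two thresholds differ because the example in part (ii) rejects some good papers unread. This makes a passing mark less tempting and so saves review. Inequality (3) penalises such rejections heavily. For $7/9<\pi\le4/5$, a noisy screen can thus produce some certification rates more cheaply than a perfect one, yet cannot produce a more valuable stamp.

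## 7 Conclusion

How much refereeing can a gameable screen replace? Formula (6) gives the exact answer for this model. Where at least one paper in five is bad, a perfect screen is the best tool, and Corollary 2 limits what any reform of the review rule can achieve. Where bad papers are rarer, as may be the case for checks of basic soundness or misconduct, a perfect screen can need arbitrarily many times more review than one with false alarms.

The results assume binary quality, error-free experts, commitment, one public stamp, and no sanction beyond rejection. The gain from false alarms also requires that authors be unsure whether their papers would survive review. It does not extend to authors who know their work is bad. What a screen reveals to authors therefore belongs in any assessment of it, alongside its accuracy.

## Appendix A. Proofs

Fix an equilibrium, discard the null set of authors who do not optimise, and treat any randomisation by an author as part of her information. For each author, let $s$ be her probability that the paper is bad, and let $\theta=1-s$. Her chosen action determines three numbers:

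- $\rho$, the probability of review;
- $r$, the probability of no stamp if the paper is good;
- $t$, the probability of no stamp if the paper is bad.

Withholding has $\rho=0$ and $r=t=1$. Put $a=t-r$. Given the action, the treatment of an unread paper cannot depend on quality, so $|a|\le\rho$. Averaging over authors gives
$$
\mathbb E s=b,\qquad \mathbb E\rho=p,\qquad \mathbb E[\theta r]=\pi(1-x_H),\qquad \mathbb E[st]=b(1-x_L). \tag{8}
$$
Any author can copy any other's action, marked with primes, at a cost of at most $\kappa$. Hence
$$
\theta r+st\ \le\ \theta r'+st'+c \tag{9}
$$
for every $c\ge\kappa/(\Pi-f)$. In particular, (9) holds for the $c$ of (2) whenever $\Pi\ge v$.

**Proof of Lemma 1.** Expanding the product gives
$$
\frac{m(1-m)}{\pi b}=wx_H(1-x_H)+\frac{x_L(1-x_L)}{w}+x_H(1-x_L)+x_L(1-x_H).
$$
A positive premium has $x_H>x_L$. Divide by $x_H-x_L$ and use (1) and $w+w^{-1}+2=1/(\pi b)$ to obtain
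$$
\frac1\Pi=1+w(1-x_H)+\frac{x_L}{w}+\frac{x_L(1-x_H)}{\pi b\,(x_H-x_L)}. \tag{10}
$$
With $W=\max\{w,1/w\}$, definition (2) reads $1/v=1+(1-d)/W$. The last term of (10) is nonnegative, so $\Pi\ge v$ implies
$$
1-d\ \ge\ Ww\,(1-x_H)+(W/w)\,x_L .
$$
Both coefficients are at least one, which gives $x_H-x_L\ge d$. For $w\ge1$ the display is (3). Substituting the two stated pairs in (10) gives $\Pi=v$. ∎

**Proof of Lemma 2.** Set $c=\kappa/(\Pi-f)$.

(i) Let $A=\max\{0,x_H-x_L-c\}$. With probability $A$, review a passing paper and stamp it exactly when it is good. With probability $x_H-A$, stamp it unread. Otherwise reject it unread. Stamp a failing paper unread with probability $x_L$.

Repair gives a bad paper the chance $x_H-A\le x_L+c$, so it does not pay. The author of a good paper loses by changing her mark, and withholding never pays. The rates are as required and $p=\pi A$.

(ii) For an author with $s=1$, inequality (9) gives $t\le t'+c\le r'+\rho'+c$. Average the left side over authors of bad papers and the right side over authors of good papers. This yields $1-x_L\le 1-x_H+p/\pi+c$, which is (4). ∎

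The lower bound in Proposition 1 rests on an accounting device that charges $\mu\ge1$ reviews for each good paper left unstamped. Let
$$
A=\inf(\rho+\mu r)\ge0,
$$
where the infimum is over authors. For an author with $s>0$, define
$$
\delta=t-A\le1,\qquad e=\rho+\frac{\theta}{s}(\rho+\mu r-A)\ge0 .
$$
Then $\rho+\mu\theta r=\theta A+se$. For an author with $s=0$ we have $\rho+\mu\theta r\ge\theta A$. Write $\mathbb E_L[X]=\mathbb E[sX;\,s>0]/b$ for the average over bad papers. By (8),
$$
p+\mu\pi(1-x_H)\ \ge\ \pi A+b\,\mathbb E_L e,\qquad \mathbb E_L\delta=1-x_L-A. \tag{11}
$$

**Lemma 3 (The cost of rejecting a bad paper).** *Consider an author with $s>0$ and $\delta>c$.*

*(a) If $\mu=1$, then $e\ge3(\delta-c)$.*

*(b) If $\mu\ge2$, then $e\ge A+\min\{\delta^2/c,\ \mu(\delta-c)\}$.*

*Proof.* For any other author,
$$
\theta r'+st'=r'+sa'\le r'+s\rho'\le\max\{s,1/\mu\}\,(\rho'+\mu r').
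$$
Taking the infimum in (9) gives
$$
\theta r+st\ \le\ c+A\max\{s,1/\mu\}. \tag{12}
$$
Put $u=\delta-c>0$.

(a) The left side of (12) is $t-\theta a$, so $\theta a\ge u$. Thus $\theta>0$ and $\rho\ge u/\theta$. Also $\rho+r-A\ge t-A\ge u$. Therefore
$$
e\ \ge\ u\Big(\frac1\theta+\frac\theta s\Big)=u\Big(\frac1\theta+\frac1s-1\Big)\ \ge\ 3u .
$$

(b) Put $o=\theta/s$. Since $\rho\ge a=A+\delta-r$,
$$
e-A\ \ge\ \delta-r+o\,[\delta+(\mu-1)r]. \tag{13}
$$
If $s<1/\mu$, then $o>\mu-1\ge1$. The coefficient of $r$ in (13) is then nonnegative, and $e-A\ge(1+o)\delta\ge\mu u$.

If $s\ge1/\mu$, then (12) reads $\theta r+s\delta\le c$. Dividing by $s$ gives $o(c-r)\ge u$. Hence $r<c$ and $o\ge u/c$. By (13),
$$
e-A\ \ge\ \delta-r+\frac uc\,[\delta+(\mu-1)r].
$$
The right side is affine in $r\in[0,c]$. At $r=0$ it equals $\delta^2/c$. At $r=c$ it equals $\mu u+u\delta/c\ge\mu u$. ∎

**Proof of Proposition 1.** Attainment follows from Lemmas 1 and 2 and from Proposition 2, which is proved separately below. For the lower bound, take any equilibrium with $\Pi\ge v$.

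The ratio $y^2/[c(y-c)]$ decreases on $(c,2c]$ and increases afterwards. Its minimum on $(c,1]$ is therefore $\gamma\ge4$, and
$$
y^2/c\ \ge\ \gamma(y-c)\qquad\text{for }c\le y\le1. \tag{14}
$$

*Case 1: $w\le3$.* Take $\mu=1$. Lemma 3(a) and $e\ge0$ give $e\ge w(\delta-c)$ for every author with $s>0$. By (11),
$$
p+\pi(1-x_H)\ \ge\ \pi A+\pi(1-x_L-A-c).
$$
So $p\ge\pi(x_H-x_L-c)\ge\pi(d-c)$, by Lemma 1.

*Case 2: $3<w\le\gamma$.* Take $\mu=w^2$. Lemma 3(b) and (14) again give $e\ge w(\delta-c)$. By (11) and (3),
$$
p+w^2\pi(1-x_H)\ \ge\ \pi(1-x_L-c)\ \ge\ \pi(d-c)+w^2\pi(1-x_H).
$$
So $p\ge\pi(d-c)$.

*Case 3: $w>\gamma$.* The function $Q$ is continuous and convex on $[c,1]$, with $Q(c)=0$ and slopes between $\gamma b$ and $1$. It also satisfies $Q(y)\le by^2/c$. On the first branch this is (14), and the third branch is a tangent to $by^2/c$.

Take $\mu=w\gamma$, so that $b\mu=\pi\gamma>1$ and $b\mu(y-c)\ge Q(y)$. Lemma 3(b) then gives
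$$
be\ \ge\ bA+Q(\delta)\qquad\text{whenever }\delta>c. \tag{15}
$$
Define
$$
R=p+\mu\pi(1-x_H),\qquad G=1-x_L-c,\qquad P(y)=\min\{\pi(y-c),Q(y)\}.
$$
By (3), $0<G\le1-c$. I claim that $R\ge P(c+G)$.

Let $\sigma$ be the share of bad papers whose authors have $\delta>c$. If $\sigma=0$, then (11) gives $G\le A$ and $R\ge\pi G$, as claimed. Otherwise let $\bar u\in(0,1-c]$ be the mean of $\delta-c$ over those papers. From (11), (15) and Jensen's inequality,
$$
G\le A+\sigma\bar u,\qquad R\ge(\pi+b\sigma)A+\sigma Q(c+\bar u).
$$
If $\sigma\bar u\ge G$, convexity and $Q(c)=0$ give
$$
R\ge\sigma Q(c+\bar u)\ge Q(c+\sigma\bar u)\ge Q(c+G).
$$
If $\sigma\bar u<G$, then $R\ge H(\sigma)$, where
$$
H(\tau)=(\pi+b\tau)(G-\tau\bar u)+\tau Q(c+\bar u).
$$
The function $H$ is concave and $\sigma\in[0,\min\{1,G/\bar u\}]$, so it suffices to bound $H$ at the ends of this interval.

- At the left end, $H(0)=\pi G$.
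- If $\bar u\le G$, then $H(1)=G-\bar u+Q(c+\bar u)\ge Q(c+G)$, because the slopes of $Q$ are at most one.
- If $\bar u>G$, then $H(G/\bar u)=(G/\bar u)\,Q(c+\bar u)\ge Q(c+G)$, by convexity.

This proves the claim. Both functions in the definition of $P$ have slopes of at least $\gamma b$, since $\pi>\gamma b$. By (3),
$$
R\ \ge\ P(1-x_L)\ \ge\ P(d)+\gamma b\,w^2(1-x_H)=P(d)+\mu\pi(1-x_H).
$$
Subtracting the last term gives $p\ge P(d)$. ∎

**Proof of Corollary 1.** Inequality (7) follows from (6) and $Q(d)\ge\gamma b(d-c)\ge4b(d-c)$. If $\pi\le4/5$, then $w\le4\le\gamma$, so $p^*=p^0$ when $c<d$. Both are zero when $d\le c$.

Now let $\pi>4/5$, $f=0$ and $\kappa\le1/2$. The target $v=\pi+2b\kappa$ lies in $(\pi,1]$ and has $d=2\kappa/v=2c$. Hence $c\le1/2$ and $\gamma=4<w$. Formula (6) gives $p^*=4bc$, while $p^0=\pi c$. ∎

**Proof of Corollary 2.** By Corollary 1, a target $v\in(\bar\pi,1]$ is attainable exactly when $d-\kappa/v\le p/\pi$. By (2), this is
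$$
v\,[1-(1-\bar\pi)p/\pi]\ \le\ \bar\pi+(1-\bar\pi)\kappa .
$$
The bracket lies in $(0,1)$, so the largest solution $v\le1$ exceeds $\bar\pi$ and equals $V$. ∎

**Proof of Proposition 2.** Here $\sigma$, $\delta$ and $A$ are the constants of Section 5. In each row, $c<\delta\le c/(2b)$ and $A+\delta\le1$. The flagged mass is $\sigma b\delta/c\le1/2<\pi$, so there are enough good papers to build the screen. A flagged paper is bad with probability $s=c/\delta$. The mark *fail* occurs only when $A=0$.

Without repair,
$$
x_H=1,\qquad 1-x_L=\sigma(A+\delta)+(1-\sigma)c=d,\qquad p=A+\sigma b\delta^2/c=Q(d).
$$
Lemma 1 gives $\Pi=v$. The authors' options are as follows.

- A passing author is stamped for certain.
- A flagged author is rejected with probability $s(A+\delta)=sA+c$. Moving to *pass* lowers this by exactly $c$. Moving to *fail*, where that mark exists, leaves it unchanged.
- A failing author is rejected with probability $c$. Moving to *pass* lowers this by exactly $c$. Moving to *flag* raises it to $\delta$.

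Since $c(v-f)=\kappa$, submitting without repair is an equilibrium.

Now take any equilibrium. Every author has a positive chance of a stamp without repair, so almost none withholds. The only repair that can pay is a move to *pass*, and such moves leave $x_H=1$. If a positive mass makes this move, then $x_L>1-d$. At $x_H=1$ the premium is $\pi/(\pi+bx_L)$, so $\Pi<v$. The move then gains $c(\Pi-f)<\kappa$, a contradiction. ∎

**Proof of Proposition 3.** (i) Let $w\le7/2$ and $c=\kappa/(\Pi-f)$. By (8),
$$
\pi(x_H-x_L-c)-p=\mathbb E h,\qquad h=(ws-\theta)t-wsc-(\rho-\theta a).
$$
Since $\mathbb E[ws-\theta]=0$, it suffices to find a constant $T$ with $h\le T(ws-\theta)$ for every author. This holds automatically when $ws=\theta$, because $\rho\ge\theta a$. For an author 1 with $\theta_1>ws_1$ and an author 2 with $\theta_2<ws_2$, it requires
$$
T\le U_1=t_1+\frac{ws_1c+\rho_1-\theta_1a_1}{\theta_1-ws_1},\qquad
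T\ge L_2=t_2-\frac{ws_2c+\rho_2-\theta_2a_2}{ws_2-\theta_2}.
$$
If either class is empty, then $ws=\theta$ almost surely and we are done. Otherwise it suffices to prove $L_2\le U_1$ for every such pair. Note that $s_1<b<s_2$. The argument uses only $|a|\le\rho$ and the two instances of (9) between these authors.

We may assume $a_1\ge0$. If $a_1<0$, replace $(r_1,t_1,\rho_1)$ by $(n,n,0)$, where $n=t_1+\theta_1|a_1|$. Author 1's chance of no stamp is unchanged. Author 2's chance of no stamp from copying her rises from $t_1+\theta_2|a_1|$ to $n$. Both instances of (9) therefore survive. The replacement does not raise $U_1$, because originally $(\rho_1-\theta_1a_1)/(\theta_1-ws_1)\ge|a_1|$.

Put $\Delta=a_2-a_1$. The two instances of (9) are
$$
t_2-t_1\le c+\theta_2\Delta,\qquad \theta_1\Delta\le t_2-t_1+c .
$$
Together they give $(s_2-s_1)\Delta\le2c$. Define
$$
D=ws_2-\theta_2>0,\qquad N=\theta_2-\frac{s_2}{D},\qquad B=\frac{ws_1}{\theta_1-ws_1},\qquad \Delta_+=\max\{\Delta,0\}.
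$$
We have $U_1\ge t_1+cB$. Since $a_1\ge0$, we also have $\rho_2-\theta_2a_2\ge s_2\Delta_+$. Using $ws_2/D=1+\theta_2/D$,
$$
L_2-U_1\ \le\ N\Delta_+-c\Big(\frac{\theta_2}{D}+B\Big).
$$
If $N\le0$, we are done. If $N>0$, then $N\Delta_+\le2cN/(s_2-s_1)$, so it suffices to show
$$
\frac{2N}{s_2}+\frac{2Ns_1}{s_2(s_2-s_1)}\ \le\ \frac{\theta_2}{D}+B. \tag{16}
$$

Compare the two sides term by term. The inequality $2N/s_2\le\theta_2/D$ rearranges to
$$
w\le\frac1{s_2}+\frac1{\theta_2}-\frac12,
$$
and the right side is at least $7/2$.

For the second terms, $N>0$ rearranges to $w+1>1/(s_2\theta_2)$. This forces $w>3$ and $s_2\theta_2>2/9$, so $s_2>1/3$ and $s_1<b<1/4$. The positive numbers $1/s_2$ and $D/s_2$ sum to $w+1$, so their reciprocals sum to at least $4/(w+1)\ge8/9$. Hence $N=1-s_2-s_2/D\le1/9$. It follows that
$$
\frac{2Ns_1}{s_2(s_2-s_1)}\ \le\ \frac{2s_1}{1-3s_1}\ \le\ \frac{ws_1}{1-(w+1)s_1}=B .
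$$
This proves (16), and hence (4). The last assertion of part (i) follows from Lemma 2(i).

(ii) Fix $c\in(0,1/4]$. Flag all bad papers and a mass $b$ of good papers, and pass the others. Review a flagged paper with probability $4c$, and stamp it unless it is found bad. Stamp a passing paper unread with probability $1-c$, and otherwise reject it unread. Without repair,
$$
x_H=1-c+cb/\pi,\qquad x_L=1-4c,\qquad p=8bc .
$$
Let $\Pi(c)>0$ be the resulting premium.

By changing her mark, a flagged author raises her chance of a stamp from $1-2c$ to $1-c$. A passing author raises hers from $1-c$ to $1$. Both gains equal $c$, so no repair is an equilibrium when $\kappa=c\,\Pi(c)$. This product is continuous, tends to zero with $c$, and equals $b/(1+2b)$ at $c=1/4$. It therefore takes every value of $\kappa$ in the statement. Finally,
$$
\pi(x_H-x_L-c)-p=c\,(2\pi-7b)>0
$$
when $\pi>7/9$. ∎

## Appendix B. Robustness and boundaries

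### B.1 Uneven repair costs

The lower bounds use the repair cost only through (9). They therefore hold if costs vary across authors and marks, provided no change costs more than $\kappa$.

For $\pi\le4/5$, an average is enough. Suppose each author knows her own cost $\kappa_i>0$, which may be correlated with quality, and let $\bar\kappa=\mathbb E[\kappa_i\mid q=0]$ be finite. Then every equilibrium with $\Pi\ge v$ has
$$
p\ \ge\ \pi\Big(d-\frac{\bar\kappa}{v-f}\Big).
$$
To see this, note that (9) and Lemma 3 hold author by author with $c_i=\kappa_i/(v-f)$. Since $\delta^2/c_i\ge4(\delta-c_i)$, Cases 1 and 2 give $e\ge w(\delta-c_i)$ whenever $w\le4$. Averaging in (11) replaces $c$ by $\mathbb E_Lc_i=\bar\kappa/(v-f)$. What repair costs the authors of good papers does not enter the bound.

The equilibria of Lemma 2 and Proposition 2 also survive if moving to a worse mark is free, since no author gains from such a move. The example in Proposition 3(ii) does need changes to be costly in both directions.

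### B.2 Imperfect detection and partly informed authors

The gain from false alarms does not require a tool that detects every bad paper, or authors who know nothing. Let the screen pass good papers with probability $\alpha$ and bad papers with probability $\beta$, and flag the rest. As in Fourie's model, let the mark be independent of the private signal given quality. Suppose no private signal raises the odds that a paper is bad by more than a factor $\Lambda\ge1$.

Assume $c<d\le1-\beta$, and put $\delta=d/(1-\beta)$. Suppose the false-alarm rate satisfies
$$
1-\alpha\ \ge\ \frac{\Lambda(1-\beta)(\delta-c)}{wc}. \tag{17}
$$
Review flagged papers with probability $\delta$, and stamp every paper not found bad. A flagged author's odds that her paper is bad are at most
$$
\frac{\Lambda(1-\beta)}{w(1-\alpha)}\le\frac{c}{\delta-c},
$$
so her chance of rejection is at most $c$. No repair is then an equilibrium, with $x_H=1$, $x_L=1-d$ and $\Pi=v$. When (17) holds with equality,
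$$
p=bd\Big[1+\frac{\Lambda(\delta-c)}{c}\Big]\ \le\ \frac{\Lambda}{1-\beta}\cdot\frac{bd^2}{c}.
$$
The two imperfections thus multiply the middle branch of (5) by at most $\Lambda/(1-\beta)$.

Fourie's illustrative screen, with $\alpha=0.75$ and $\beta=0.20$, gives an example. Take $\pi=0.95$, $\kappa=1/4$, $f=0$ and $v=95/96$. Then $d=0.8$, $c=24/95$ and $\delta=1$, and (17) holds for every $\Lambda\le2$. Reviewing the flagged papers takes $p=0.2775$. A perfect screen needs $p=0.52$ to support the same premium under any rule.

## Data availability

No data are used. All numerical values follow from the displayed formulas or are quoted from Fourie (2026).
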